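# LOWER AND UPPER BOUNDS FOR MATRIX ROUNDING ON THE FAMILY OF 2 × 2 REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a $[0,1]$-valued matrix can be approximated by a binary matrix when the error is measured on all contiguous $2\times2$ submatrices. We construct a $42\times42$ matrix for which every binary matrix has error at least $8/7$ on some region. We also give a linear-time randomized rounding whose error on each region is always less than $3/2$ and is at most $49/96<0.5105$ in expectation. To our knowledge, the worst-case maximum error was previously known only to lie in $[1,5/3]$, and the worst-case mean error in $[1/2,0.5463]$. Two further constructions concern restricted roundings. If integral entries must be preserved, the $L_p$-discrepancy bounds for unimodular families fail for the $2\times 2$ regions for every $p\ge3$. If each column must be output before the next is read, no bound smaller than $5/4$ on the maximum error can be guaranteed.

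**Key words.** digital halftoning, discrepancy, lower bound, matrix rounding, randomized rounding, totally unimodular

**AMS subject classifications.** 68R05, 68W20, 68W27, 90C27

## 1. Introduction.

A single number can be rounded with error at most $1/2$. When many numbers are rounded together and several of their sums are to be preserved, the attainable error depends on how the sums overlap. If the overlap pattern is totally unimodular, every sum can be kept within distance less than one of its value. In this paper, we consider one of the simplest patterns that is not totally unimodular, namely, the sums over the $2\times2$ squares of a matrix.

### 1.1. The problem and its worst-case constants.

Let $A=(a_{ij})$ be an $M\times N$ matrix with entries in $[0,1]$, where $M,N\ge2$. For a set $S$ of cells, $A(S)$ denotes the sum of the entries in $S$. A *region* is a set of cells of the form
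$$[i,j]=\{i,i+1\}\times\{j,j+1\},$$
and $\mathcal F$ is the family of all regions of the matrix. A *domino* is a pair of horizontally or vertically adjacent cells. The *error* of a binary matrix $B$ on $R\in\mathcal F$ is $|A(R)-B(R)|$. We are interested in the constants
$$c_\infty=\sup_A\min_B\max_{R\in\mathcal F}|A(R)-B(R)|,\qquad 
c_p=\sup_A\min_B\Bigl[\frac1{|\mathcal F|}\sum_{R\in\mathcal F}|A(R)-B(R)|^p\Bigr]^{1/p},$$
where $A$ ranges over matrices of all sizes. In the terminology of Asano, Katoh, Obokata, and Tokuyama [1], $c_p$ is the smallest constant for which $c_p|\mathcal F|^{1/p}$ bounds the $L_p$ discrepancy.

As in the optimization problem of [1], $B$ ranges over all binary matrices. We call $B$ *proper* if $b_{ij}=a_{ij}$ whenever $a_{ij}\in\{0,1\}$, and we write $c_p^*$ for the constant obtained by allowing only proper $B$. Clearly $c_p\le c_p^*$.

### 1.2. Motivation.

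In digital halftoning, $A$ is a gray image and $B$ is its black-and-white reproduction. The error on a region measures a local change of brightness. Asano et al. [1] obtain an efficient algorithm by restricting attention to unimodular families, such as a suitable half of $\mathcal F$. For every unimodular family and $p\le3$, they show that the constant corresponding to $c_p$ is at most $1/2$. The constant corresponding to $c_\infty$ is at most $1$. Since an image has no preferred half of its squares, we would like to know how much of these guarantees survives for the whole of $\mathcal F$.

### 1.3. Known results on 2 × 2 regions.

Minimizing the maximum error is NP-hard [2]. The best worst-case bounds that we know are as follows.

**THEOREM 1.1** (see Asano and Tokuyama [3]). $1\le c_\infty\le5/3$.

For the mean error, Asano et al. [1, Theorem 5.3] gave the bound $3/4$. Doerr and Schnieder [6] reduced it to $0.6287$ by randomized rounding with dependencies, and this was improved further.

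**THEOREM 1.2** (Doerr [5]). *A rounding with expected error at most $0.5463$ per region can be computed in linear time.*

The matrix with all entries $1/8$ shows that $c_p\ge1/2$ for every $p$. Thus neither of the known lower bounds exceeds the corresponding unimodular constant.

### 1.4. Our results.

We first prove that $c_\infty\ge8/7$ (Theorem 3.1), so the upper bound of Theorem 1.1 cannot be improved to $1$. The construction is a narrow strip that amplifies a rounding decision until the error on some region becomes too large. Next, we show that $c_p^*$ exceeds the unimodular bound for every $p\ge3$ (Theorem 4.1).

We then show that the known upper bounds can be improved substantially. A single algorithm, whose output is proper, gives all the upper bounds in the last column below, as well as $c_2\le\sqrt5/4$ (Theorem 5.1).

| | unimodular families | $\mathcal F$, known | $\mathcal F$, this paper |
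|---|---|---|---|
| maximum error | $1$ | $[1,\ 5/3]$ | $[8/7,\ 3/2]$ |
| mean error | $1/2$ | $[1/2,\ 0.5463]$ | $[1/2,\ 49/96]$ |

In particular, the best constant in Theorem 5.3 of [1] is determined to within $1/96$. We do not determine $c_1$ or $c_\infty$ exactly.

Finally, our algorithm processes the image one scan line at a time. We prove that no algorithm of this kind can guarantee a bound smaller than $5/4$ on the maximum error (Theorem 6.1).

## 2. Randomized roundings and total unimodularity.

This section collects known tools. A random integer $X$ is a *randomized rounding* of a real number $x$ if $X\in\{\lfloor x\rfloor,\lceil x\rceil\}$ and $\mathbb EX=x$. These conditions determine the distribution of $X$. We write $x^+=\max\{x,0\}$.

A family of sets is *unimodular* if its incidence matrix is totally unimodular. It is *laminar* if any two members are disjoint or nested. The union of two laminar families is unimodular [1, Proposition 3.1].

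**LEMMA 2.1.** *Let $Y$ be a real matrix and $\mathcal U$ a unimodular family of sets of cells. There is a random integer matrix $Z$ such that $Z(S)$ is a randomized rounding of $Y(S)$ whenever $S$ is a single cell or a member of $\mathcal U$.*

*Proof.* Adding singletons preserves unimodularity. By the Hoffman–Kruskal theorem [7], the polytope defined by $\lfloor Y(S)\rfloor\le Z(S)\le\lceil Y(S)\rceil$ for all such $S$ has integral vertices. It contains $Y$. Express $Y$ as a convex combination of the vertices, and use the coefficients as probabilities. □

Consequently, for a unimodular family there is a proper $B$ for which the mean of the $p$th powers of the errors is at most
$$\mu_p=\max_{0\le a\le1}\bigl(a^p(1-a)+(1-a)^pa\bigr).\tag{2.1}$$
This is the estimate behind Theorems 5.1 and 5.2 of [1].

The next lemma is essentially Doerr's dependent rounding of two rows [5]. We include a proof in the form that we need.

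**LEMMA 2.2.** *For every real $2\times N$ matrix $Y$ there is a random integer matrix $Z$ such that $Z(S)$ is a randomized rounding of $Y(S)$ whenever $S$ is a cell, a domino, or a region. It can be generated from left to right in constant time per column, without reading later columns.*

*Proof.* In a single region, the two rows together with the whole region form a laminar family, and so do the two columns. Lemma 2.1 therefore gives a suitable distribution $\nu_j$ on columns $j$ and $j+1$. It is found by solving a linear program of constant size.

The marginal of $\nu_j$ on either column depends only on that column of $Y$. Indeed, let $f,f'$ be the fractional parts of its entries. The entries exceed their floors with probabilities $f$ and $f'$. Since their sum is also a randomized rounding, both do so with probability $(f+f'-1)^+$.

Hence $\nu_{j-1}$ and $\nu_j$ agree on column $j$. Draw the first column from its marginal, and draw column $j+1$ from $\nu_j$ conditioned on column $j$. By induction, columns $j$ and $j+1$ have joint distribution $\nu_j$. □

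Throughout, arithmetic operations and random draws are counted at unit cost.

## 3. A lower bound for the $L_\infty$ discrepancy.

In this section, we prove the following theorem.

**THEOREM 3.1.** *There is a $42\times42$ matrix $A$, whose entries are multiples of $1/14$ in $[0,1]$, such that every binary matrix has error at least $8/7$ on some region.*

Call $B$ *good* if its error is less than $8/7$ on every region. We propagate forced values of a good $B$ from one region to the next. Forcing gadgets also occur in the hardness proof of [2], for error thresholds below one. For a threshold above one, the forced error decreases at every step along a simple chain. We compensate for this loss by letting one cell act in two regions and then merging the effects.

### 3.1. The forcing rule.

A *label* of a cell with entry $a$ is a pair $(t,w)$ with $t\in\{0,1\}$ and $w=7|a-t|$. We call $t$ the *target* and $w$ the *weight*. Any pair $(t,w)$ with $0\le w\le7$ is a label of exactly one entry in $[0,1]$. We say that $B$ *obeys* a labeled cell if its entry there equals the target.

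Suppose that the four cells of a region are labeled, and fix $t\in\{0,1\}$. The cells with target $t$ are the *inputs*, and the others are the *outputs*. The *surplus* is the total weight of the inputs minus the total weight of the outputs.

**LEMMA 3.2.** *Suppose that $B$ is good and obeys all inputs of a region $R$ with surplus $\sigma$. Then $\sigma<8$. If $\sigma\ge1$, then $B$ obeys all outputs of $R$.*

*Proof.* If $B$ disobeys exactly $k$ outputs, then
$$\sigma+7k=7(2t-1)\bigl(B(R)-A(R)\bigr)<8.$$
Both assertions follow. □

### 3.2. Amplifying strips.

Let $(x_0,y_0),\dots,(x_n,y_n)$ and $h_0,\dots,h_{n-1}\ge0$ satisfy
$$x_0=0,\qquad x_{k+1}=x_k+y_k-3,\qquad y_{k+1}=x_k+2y_k+h_k-5,\qquad x_n+y_n\ge8.\tag{3.1}$$
Put $s_k=x_k+y_k$. An *arm* is the following array of labeled cells, in which the three rows involving $k$ occur for $k=0,\dots,n-1$.

| row \ column | $-1$ | $0$ | $1$ | $2$ | $3$ |
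|---|:-:|:-:|:-:|:-:|:-:|
| $0$ | | $y_0+1$ | $\star$ | | |
| $1$ | | $x_0$ | $y_0$ | $\star$ | |
| $3k+2$ | $\star$ | $s_k-1$ | $0$ | $y_k-1$ | $h_k$ or $\star$ |
| $3k+3$ | $s_k-2$ | $0$ | $s_k-2$ | $y_k+h_k-2$ | $0$ |
| $3k+4$ | $0$ | $x_{k+1}$ | $y_{k+1}$ | $0$ | |
| $3n+2$ | | $0$ | $0$ | | |

The table is read as follows.

- A number is the weight of the cell, and we require it to lie in $[0,7]$. The target is $1$ in even rows and $0$ in odd rows.
- A star has weight $0$ and the opposite target, that is, $0$ in even rows and $1$ in odd rows.
- Cell $(3k+2,3)$ is a star if $h_k=0$. Otherwise it carries the number $h_k$ and is called a *port*.
- Blank cells do not belong to the arm.

Cell $(0,0)$ is the *root*.

**LEMMA 3.3.** *Suppose that $A$ contains an arm, possibly translated and rotated. If $B$ is good and obeys the ports of the arm, then $B$ is $0$ at the root.*

*Proof.* Suppose that $B$ is $1$ at the root, and hence obeys it. Consider the region $[0,0]$, followed by the other seven regions in the table below for $k=0,\dots,n-1$ in turn, where $r=3k+1$. In each region, take the unstarred cells of the upper row as inputs. These have a common target, and the remaining cells have the opposite target.

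| region | input weight | output weight |
|---|---|---|
| $[0,0]$ | $y_0+1$ | $y_0$ |
| $[r,0]$ | $s_k$ | $s_k-1$ |
| $[r,1]$ | $y_k$ | $y_k-1$ |
| $[r+1,-1]$ | $s_k-1$ | $s_k-2$ |
| $[r+1,0]$ | $s_k-1$ | $s_k-2$ |
| $[r+1,2]$ | $y_k+h_k-1$ | $y_k+h_k-2$ |
| $[r+2,-1]$ | $s_k-2$ | $x_{k+1}=s_k-3$ |
| $[r+2,1]$ | $s_k+y_k+h_k-4$ | $y_{k+1}=s_k+y_k+h_k-5$ |

Every surplus equals $1$. Every input is the root, a port, or an output of an earlier region in the sequence. By Lemma 3.2 and induction, $B$ obeys all the outputs, including $(3n+1,0)$ and $(3n+1,1)$. These two cells are the inputs of $[3n+1,0]$, whose surplus is $x_n+y_n\ge8$. This contradicts Lemma 3.2. □

We use two solutions of (3.1). The *short arm* has $n=3$, no ports, and the pairs
$$(0,\tfrac92),\quad(\tfrac32,4),\quad(\tfrac52,\tfrac92),\quad(4,\tfrac{13}2).$$
It occupies rows $0,\dots,11$. Its root has label $(1,\frac{11}2)$, and hence entry $3/14$.

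The *long arm* has $n=6$, $h_1=h_3=\frac32$, all other $h_k=0$, and the pairs
$$(0,4),\quad(1,3),\quad(1,\tfrac72),\quad(\tfrac32,3),\quad(\tfrac32,4),\quad(\tfrac52,\tfrac92),\quad(4,\tfrac{13}2).$$
It occupies rows $0,\dots,20$. Its root has label $(1,5)$, and hence entry $2/7$. Its ports are $(5,3)$ and $(11,3)$. They have label $(0,\frac32)$, and hence entry $3/14$.

In both arms all weights are multiples of $1/2$ in $[0,7]$, so all entries are multiples of $1/14$ in $[0,1]$.

### 3.3. Assembling the matrix.

*Proof of Theorem 3.1.* Index the rows and columns by $-21,\dots,20$, and place a long arm in the position of section 3.2. For each $i_0\in\{5,11\}$, place a short arm by the map
$$(i,j)\mapsto(i_0-j,\ 3+i).$$
Its root falls on the port $(i_0,3)$, where both arms prescribe the entry $3/14$. Its cell $(0,1)$ falls on $(i_0-1,3)$, which is blank in the long arm. All its other cells lie in columns $4,\dots,14$ and rows $i_0-3,\dots,i_0+1$. Thus the three arms have no further overlaps.

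Let $T$ be their union, and let $B$ be good. Lemma 3.3, applied to the short arms, shows that $B$ is $0$ at both ports. Hence $B$ obeys the ports of the long arm, and a further application gives $b_{00}=0$.

Now let $\rho(i,j)=(-1-j,i)$ be the quarter turn about the center of the matrix. The set $T$ lies in rows $0,\dots,20$ and columns $-1,\dots,14$. Its only cells in row $0$ are $(0,0)$ and $(0,1)$, and its cells in column $-1$ have row index at least $2$. Therefore $\rho T$ lies in rows at most $0$, and its cells in row $0$ have column index at least $2$. This gives $T\cap\rho T=\emptyset$. Also $T\cap\rho^2T=\emptyset$, since $\rho^2T$ lies in negative rows. It follows that $T,\rho T,\rho^2T,\rho^3T$ are pairwise disjoint.

Define $A$ by these four rotated copies, with zeros elsewhere. The roots of the four long arms form the region $R=[-1,-1]$, so $A(R)=8/7$. A good $B$ would be $0$ at all four roots, and its error on $R$ would be $8/7$. Hence no good $B$ exists. □

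Adding rows and columns gives the same conclusion for all $M,N\ge42$.

## 4. A lower bound for the $L_p$ discrepancy.

For proper roundings, the unimodular bound (2.1) already fails at $p=3$. We use the standard odd-cycle obstruction to unimodularity, arranged so that every region outside the cycles also contributes an error.

**THEOREM 4.1.** *For every $p\ge1$ we have*
$$(c_p^*)^p\ge\frac{1+2^{2-p}}9.$$
*In particular, $(c_p^*)^p>\mu_p$ for every $p\ge3$, and $c_3^*\ge6^{-1/3}>0.55$.*

*Proof.* Consider the following matrix, with rows and columns indexed by $0,\dots,3$:
$$P=\frac12\begin{pmatrix}0&1&0&0\\1&0&1&0\\0&1&1&0\\0&0&0&0\end{pmatrix}.$$
Four of its nine regions have sum $1/2$ or $3/2$, and so have error at least $1/2$. Each of the other five contains exactly two nonzero entries. These five pairs are the edges of the cycle
$$(0,1),\ (1,2),\ (2,2),\ (2,1),\ (1,0).$$
Since the cycle is odd, some pair receives two equal values. If $B$ is proper, the corresponding region has error $1$. The sum of the $p$th powers of the errors is therefore at least $1+4\cdot2^{-p}$.

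For $p=3$, the resulting bound is $1/6$, whereas $\mu_3=1/8$. For $p\ge4$, substituting $z=a(1-a)$ gives $\mu_p\le\mu_4=\max z(1-3z)=1/12<1/9$. □

The same bound holds for arbitrarily large matrices. Let $\pi(i)$ be the distance from $i$ to the nearest multiple of $6$, and put $a_{ij}=P_{\pi(i),\pi(j)}$ for $0\le i,j\le3k$. The $9k^2$ regions then split into $k^2$ groups, each consisting of the regions of a reflected copy of $P$.

## 5. Upper bounds by rounding in two phases.

We now bound how far the preceding constructions could be improved.

**THEOREM 5.1.** *For every $[0,1]$-matrix $A$, a random proper binary matrix $B$ with $\mathbb EB=A$ can be generated in $O(MN)$ time so that every $R\in\mathcal F$ satisfies the following:*

1. *$|A(R)-B(R)|<3/2$ with probability one;*
2. *$\mathbb E|A(R)-B(R)|\le49/96$;*
3. *$\mathbb E|A(R)-B(R)|^2\le5/16$.*

*Consequently, $c_\infty\le3/2$, $c_1\le49/96$, and $c_2\le\sqrt5/4$.*

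### 5.1. The algorithm.

Lemma 2.2 handles the regions inside a pair of rows but not those between two pairs. We apply it twice, first to reach multiples of $1/2$ and then to reach integers. Passing through multiples of $1/2$ is a classical idea [4, 8]. The gain here comes from shifting the pairing between the two phases.

Add zero rows with indices $0$ and $M+1$, and choose $\tau\in\{0,1\}$ uniformly at random.

*Phase 1.* Apply Lemma 2.2 independently to the row pairs $(i,i+1)$ of $2A$ with $0\le i\le M$ and $i\equiv\tau\pmod 2$. Call the result $W$.

*Phase 2.* Apply Lemma 2.2 independently to the row pairs $(i,i+1)$ of $W/2$ with $0\le i\le M$ and $i\not\equiv\tau\pmod 2$. Call the result $B$.

The added rows remain zero and are discarded. Each original row belongs to exactly one pair in each phase. The entries of $W$ lie in $\{0,1,2\}$, so $B$ is binary. Moreover, $\mathbb EB=\mathbb EW/2=A$, which implies that $B$ is proper. The running time is $O(MN)$.

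### 5.2. The error on a region.

Fix a region $R$, and let $D,D'$ be its two horizontal dominoes. Put $m=\lfloor A(D)\rfloor$ and
$$u=A(D)-m,\qquad U=W(D)-2m,\qquad X=B(D)-m.$$
Define $v,V,Y$ from $D'$ in the same way. If $u+v>1$, replace $(u,v,U,V,X,Y)$ by
$$(1-u,\ 1-v,\ 2-U,\ 2-V,\ 1-X,\ 1-Y).$$

Randomized roundings are preserved by integer shifts and by negation. Hence, for either value of $\tau$, the variables $U,V$ are randomized roundings of $2u,2v$. Given $\tau$ and $W$, the variables $X,Y$ are randomized roundings of $U/2,V/2$. In particular, $X,Y\in\{0,1\}$. With $s=u+v$ we have
$$0\le s\le1,\qquad|A(R)-B(R)|=|X+Y-s|.$$
Let $q=\Pr[X=Y=1]$ and $\delta=s-\frac12$.

**LEMMA 5.2.** *If $\delta\le0$, then $q=0$. If $0<\delta\le\frac14$, then $q\le\delta/4$. If $\delta>\frac14$, then $q\le(\delta+\frac14)^2/4$.*

*Proof.* By symmetry, assume $v\le u$. Then $v\le\frac12$, so $V\in\{0,1\}$ and $\Pr[V=1]=2v$. Let $q_k$ be the probability of $X=Y=1$, given that the rows of $R$ are paired in phase $k$. We have $q=(q_1+q_2)/2$.

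Suppose that the rows are paired in phase 1. Then $U+V$ is a randomized rounding of $2s$, so $U+V\le2$. The rows lie in different pairs in phase 2, so $X$ and $Y$ are independent given $W$. Thus
$$q_1=\tfrac14\,\mathbb E[UV]=\tfrac14\Pr[U=V=1].$$
If $u\le\frac12$, the last event is $U+V=2$, which has probability $2\delta^+$. If $u>\frac12$, then $U\ge1$, and the event is $V=1$, which has probability $2v$.

Suppose that the rows are paired in phase 2. Then $U$ and $V$ are independent, and given $W$, the sum $X+Y$ is a randomized rounding of $(U+V)/2$. It can equal $2$ only if $(U,V)=(2,1)$, and in that case it does so with probability $\frac12$. Hence $q_2=(2u-1)^+\,v$.

Combining the two cases, we obtain
$$q=\begin{cases}\delta^+/4&\text{if }u\le\frac12,\\[2pt] v\,(\delta+\frac14-v)&\text{if }u>\frac12.\end{cases}$$
The first line satisfies the claimed bounds, since $\delta\le(\delta+\frac14)^2$. In the second line we have $0\le v<\delta$, and the product is at most $(\delta+\frac14)^2/4$. If $\delta\le\frac14$, the product is increasing in $v$ on $[0,\delta]$, and so is at most $\delta/4$. □

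*Proof of Theorem 5.1.* If $X+Y\le1$, the error is at most $1$. By Lemma 5.2, the outcome $X+Y=2$ has positive probability only if $s>\frac12$, and then its error is $2-s<\frac32$. This proves the first assertion.

Since $\mathbb E(X+Y)=s$, the sum $X+Y$ takes the values $0,1,2$ with probabilities $1-s+q$, $s-2q$, and $q$. Therefore
$$\mathbb E|X+Y-s|=\tfrac12-2\delta^2+(1+2\delta)q,\tag{5.1}$$
$$\mathbb E|X+Y-s|^2=\tfrac14-\delta^2+2q.\tag{5.2}$$

If $\delta\le0$, these quantities are at most $\frac12$ and $\frac14$.

If $0<\delta\le\frac14$, then (5.1) is at most
$$\tfrac12+\tfrac14\delta(1-6\delta)=\tfrac{49}{96}-\tfrac32\bigl(\delta-\tfrac1{12}\bigr)^2,\tag{5.3}$$
and (5.2) is at most $\frac5{16}-(\delta-\frac14)^2$.

If $\frac14<\delta\le\frac12$, then $q\le\delta^2$ and $1+2\delta\le2$, so (5.1) is at most $\frac12$. Also, (5.2) is at most
$$\tfrac14-\delta^2+\tfrac12\bigl(\delta+\tfrac14\bigr)^2=\tfrac5{16}-\tfrac12\bigl(\delta-\tfrac14\bigr)^2.$$

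This proves the second and third assertions. The bounds on $c_1$ and $c_2$ follow by averaging over $\mathcal F$. □

The proof shows that the expected error can exceed $1/2$ only when $0<\delta<1/6$. This gives an exact answer for certain images with few gray levels.

**COROLLARY 5.3.** *For $[0,1]$-matrices whose entries are all multiples of $1/4$, the worst-case optimal mean error is exactly $1/2$. The same holds for multiples of $1/6$.*

*Proof.* For such matrices $\delta$ is a multiple of $1/4$ or $1/6$, respectively, so it avoids $(0,1/6)$. For the lower bound, put $a_{ij}=1/2$ when $i$ and $j$ are both odd, and $a_{ij}=0$ otherwise. Every region then has sum $1/2$. □

## 6. Application to scan-line halftoning.

A printing device may have to produce its output before the whole image is available. A *scan-line algorithm* reads $A$ one column at a time and outputs each column of $B$ before reading the next.

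**THEOREM 6.1.** *There is a deterministic scan-line algorithm whose maximum error is always less than $3/2$. Conversely, let $0<\varepsilon<1/4$ and $M>1+3/\varepsilon$. Every scan-line algorithm has maximum error at least $5/4-\varepsilon$ on some $M\times3$ input, with positive probability if the algorithm is randomized.*

*Proof.* By Lemma 2.2, the two phases of section 5.1 can be run together from left to right. Replace each random draw by a fixed choice of an outcome with positive conditional probability. The output is then one that the randomized algorithm produces with positive probability, so the first assertion of Theorem 5.1 applies.

For the converse, put $\gamma=\frac14-\varepsilon$, and suppose that an algorithm has maximum error less than $1+\gamma$ with probability one on every input. We choose the columns one at a time, each time fixing an answer that has positive conditional probability. For $1\le i\le m=M-1$, define
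$$d_{ij}=e_{i+1,j}-e_{ij},\qquad\text{where } e_{ij}=(-1)^{i+j}(b_{ij}-a_{ij}).$$
Then $|d_{ij}|$ is the error on a vertical domino, and $|d_{i,j+1}-d_{ij}|$ is the error on $[i,j]$. By telescoping,
$$\Bigl|\sum_{i=1}^m d_{ij}\Bigr|\le2.\tag{6.1}$$
By choosing column $j$ of $A$, we can prescribe all $e_{ij}$ modulo $1$, and hence all $d_{ij}$ modulo $1$.

The algorithm must maintain
$$|d_{ij}|<1+\gamma\qquad(j=1,2).\tag{6.2}$$
Indeed, suppose that $B-A$ has sum at least $1+\gamma$ on a vertical domino. If the next input column consists of zeros, the adjoining region has error at least $1+\gamma$ whatever the answer is. A column of ones does the same for a sum of at most $-(1+\gamma)$.

Choose the first column so that every $d_{i1}\equiv\frac12\pmod1$. By (6.2), each $d_{i1}$ is $\pm\frac12$. By (6.1), at least $m/2-2$ of them are positive. Choose the second column so that $d_{i2}\equiv\ell_i\pmod 1$, where
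$$\ell_i=\begin{cases}\frac12-\gamma&\text{if }d_{i1}=\frac12,\\ -\gamma&\text{if }d_{i1}=-\frac12.\end{cases}$$

If $d_{i2}\le\ell_i-1$, then in the first case the error on $[i,1]$ is at least $1+\gamma$, and in the second case (6.2) fails. Hence $d_{i2}\ge\ell_i$ for every $i$, and
$$\sum_{i=1}^md_{i2}\ge\frac12\Bigl(\frac m2-2\Bigr)-\gamma m=\varepsilon m-1>2.$$
This contradicts (6.1). □

## 7. Concluding remarks.

The family of all $2\times2$ regions has a strictly larger worst-case maximum error than any unimodular family, while its worst-case mean error exceeds the unimodular value by at most $1/96$. Whether $c_1=1/2$ remains open. By the proof of Theorem 5.1, a counterexample must contain regions whose sums lie at a positive distance less than $1/6$ from $\mathbb Z+\frac12$. It is also open whether $c_2=1/2$, and where $c_\infty$ lies in $[8/7,3/2]$. Finally, Theorem 4.1 assumes that integral entries are preserved, and we do not know whether $c_3>1/2$ without this assumption.
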